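\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\def\Ai{{\rm Ai}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\vp{\varphi}
\def\t{\tau}
\def\la{\langle}
\def\ra{\rangle}
\def\op{{\rm op}}
\def\HS{{\rm HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Largest eigenvalues of jointly Gaussian GOE matrices\\
and the flat KPZ surface}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a fixed number of $N\times N$ GOE matrices whose entries are
jointly Gaussian, with arbitrary covariances between different matrices.
We prove that, as $N\to\infty$, the joint law of their scaled largest
eigenvalues depends on these covariances only through one number for each pair
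of matrices. For two matrices, every limit is either a product law or a
two-time law of the edge of GOE Dyson's Brownian motion.
This yields lower bounds on correlations which hold for all such models.
At every sufficiently large separation they exclude the two-point law of the
Airy$_1$ process, which describes the KPZ surface on a flat substrate.
They also show that the covariance $\Gamma$ of a stationary limit obeys
$\Gamma(kx)\geq c\,k^{-4}\Gamma(x)$ for integers $k\geq1$, and the exponent $4$
is optimal.
\end{abstract}

Random matrices enter the theory of growing surfaces through the fluctuations
of the height. In the solvable models of the one-dimensional
Kardar-Parisi-Zhang (KPZ) class \cite{KPZ1986}, the height above one point is
distributed at long times like the largest eigenvalue of a large Gaussian
matrix \cite{Jo2000,PS2000}. The geometry selects the ensemble, which is
unitary (GUE) for a droplet and orthogonal (GOE) for a flat substrate.
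For the droplet the correspondence extends to any number of points. Position
along the surface then plays the role of time in Dyson's Brownian motion
\cite{Dyson1962,PS2002,Jo2003}.

The multi-point distributions of the flat surface were found by Sasamoto
\cite{Sa2005}. They define a stationary process $\A(x)$, now called the
Airy$_1$ process \cite{BFPS2007}, and $2\A(x)$ has the GOE Tracy-Widom law
$F_1$ \cite{FS2005}. On the basis of a conjecture of Ferrari \cite{Fe2004},
Sasamoto suggested that the same process describes the largest eigenvalue of
GOE Dyson's Brownian motion. Bornemann, Ferrari and Pr\"ahofer \cite{BFP2008}
gave numerical evidence against this. Basu, Busani and Ferrari
\cite[Theorem 1.1]{BBF2023} later proved that, for some constant $C$ and all
large $x$,
\begin{equation}
\label{BBF}
 e^{-\frac43x^3-Cx\log x}\leq\Cov(\A(0),\A(x))\leq e^{-\frac43x^3+Cx^2}.
\end{equation}
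This is incompatible with Dyson's model, because the covariance of an
observable of a reversible Markov process is a mixture of exponentials.

That argument leaves open whether some other GOE-valued process gives the flat
surface. The process could be irreversible or non-Markovian, its entries could
lose memory as fast as one wishes, and each new entry could be a linear
combination of all the old ones. Joint edge statistics have been studied for
several particular couplings. Forrester and Nagao \cite{FN2011} treated the
corners of a GUE matrix. The result closest to ours is that of Sodin
\cite{So2015}, who considered the corners of a Wigner matrix with independently
evolving entries. He showed that the limit depends only on the $\ell^1$
distances in the plane of time and size. The decorrelation of distant corners
was proved in \cite{BCEHK2025}, and the effect of resampling entries on
eigenvectors was studied in \cite{BLZ2020,ZK2026}. In these works the dependence
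between two matrices is prescribed entry by entry.

In this article we settle the question for all jointly Gaussian couplings.
We first show that any such coupling is equivalent at the edge to one in which
each pair of matrices has a single correlation coefficient. No symmetry,
sparsity or decay of the covariances is assumed. We then derive lower bounds on
the correlations of the largest eigenvalues and show that the flat surface
violates them.

By a GOE matrix we mean a centered Gaussian real symmetric $N\times N$ matrix
$H$ with $\E H_{ij}H_{kl}=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/N$.
Its eigenvalues are $\lambda_1>\cdots>\lambda_N$, its unit eigenvectors are
$u_i$, and
\begin{equation}
 \xi_i=\xi_i(H)=N^{2/3}(\lambda_i-2).
\end{equation}
We use the following known facts. Up to sign, $u_i$ is uniform on the sphere and
independent of the eigenvalues. For fixed $n$ the vector $(\xi_1,\cdots,\xi_n)$
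converges in law, the limit law of $\xi_1$ is $F_1$, and
$\log(1-F_1(s))\sim-\frac23s^{3/2}$ as $s\to\infty$ \cite{TW1996,RRV2011}.
By the tail bounds of \cite{LR2010}, $\E\xi_1^4$ is bounded in $N$.

We call $H_1,\cdots,H_m$ a {\it Gaussian family} if each $H_a$ is an $N\times N$
GOE matrix and all the entries are jointly Gaussian. We call the family
{\it scalar} if $\E(H_a)_{ij}(H_b)_{kl}=\rho_{ab}\,\E H_{ij}H_{kl}$ for a
correlation matrix $(\rho_{ab})$. Stationary Dyson's Brownian motion at times
$t_a$ is the scalar family with $\rho_{ab}=e^{-|t_a-t_b|}$.

For matrices we write $\la A\ra=N^{-1}\tr A$, $\la A,B\ra=\la A^TB\ra$ and
$\|A\|^2=\la A^*A\ra$. To a Gaussian family of two matrices $H,H'$ we attach the
deterministic linear map
\begin{equation}
 S[A]=\E\,HAH'
\end{equation}
on $N\times N$ matrices. It is self-adjoint on real matrices, and we denote its
largest eigenvalue by $s_{\max}$. For $H'=H$ it equals
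$S_0[A]=\la A\ra I+A^T/N$. This map has the eigenvalue $1+1/N$ on the identity
$I$, and its other eigenvalues are $\pm1/N$. Since $\E H^2=(1+1/N)I$, we can
define
\begin{equation}
\label{tau}
 \t_N(H,H')=N^{1/3}\Big(1+\frac1N-s_{\max}\Big)
 =\frac{N^{1/3}}{2}\min_{\|A\|=1}\E\|HA-AH'\|^2,
\end{equation}
where $A$ ranges over deterministic real matrices. This quantity is symmetric
in $H,H'$. It does not change if either matrix is conjugated by a deterministic
orthogonal matrix.

Our first main result is that the edge retains nothing of the coupling except
$\t_N$.
{\it Fix $m$ and $n$. Take a Gaussian family $H_1,\cdots,H_m$ for each $N$, and
pass to a subsequence on which $\t_N(H_a,H_b)\to\t_{ab}\in[0,\infty]$ for all
$a,b$. Then $\t_{ab}<\infty$ is an equivalence relation, and on each class there
are vectors $y_a\in\R^m$ with
\begin{equation}
\label{euclid}
 \t_{ab}=|y_a-y_b|^2 .
\end{equation}
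Moreover, let $H_1^\circ,\cdots,H_m^\circ$ be the scalar family with
$\rho_{ab}=\exp(-\t_{ab}N^{-1/3})$. Then for every bounded continuous function
$\Phi$ on $\R^{mn}$,}
\begin{equation}
\label{main}
 \E\,\Phi\big((\xi_i(H_a))_{a\leq m,\,i\leq n}\big)
 -\E\,\Phi\big((\xi_i(H_a^\circ))_{a\leq m,\,i\leq n}\big)\longrightarrow0 .
\end{equation}

The scalar family exists by (\ref{euclid}), and it shows that every $(\t_{ab})$
of the stated form occurs. For $m=2$ and $\t_{12}<\infty$ it is Dyson's Brownian
motion at two times, whose edge limit exists \cite[Theorem 1]{So2015}. For
$\t_{12}=\infty$ it is an independent pair. As an example, obtain $H'$ from $H$
by resampling any deterministic symmetric set of entries, and let $\mu$ be the
largest eigenvalue of the $0$-$1$ matrix $(b_{ij})$ marking the entries that are
kept. Then $NS[A]_{il}=\delta_{il}\sum_jb_{ij}A_{jj}+b_{il}A_{li}$, so the
equivalent Dyson time is $\t_N=N^{-2/3}(N-\mu)+O(N^{-2/3})$.

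To prove the result we shall deform the covariances along a path on which
$s_{\max}$ stays constant. Two estimates control the deformation. The first,
(\ref{overlap}), says that edge eigenvectors of $H$ and $H'$ overlap only through
the part of the spectrum of $S$ close to $1$. The second, (\ref{lowrank}), lets
us discard the small eigenvalues of a change of covariance.

We begin with the structure of $S$ and the proof of (\ref{euclid}). For a
self-adjoint map $D$ on real matrices, write
$D[A]_{il}=\sum_{j,k}D_{ijkl}A_{jk}$. If $d_\nu$ are its eigenvalues and $A_\nu$
its orthonormal eigenvectors, then
$D_{ijkl}=N^{-1}\sum_\nu d_\nu(A_\nu)_{il}(A_\nu)_{jk}$. Hence
$\|D\|_\HS^2=\sum d_\nu^2=\sum D_{ijkl}^2$, and for $v\in\R^N$
\begin{equation}
\label{partial}
 \sum_\nu d_\nu^2|A_\nu^Tv|^2=N\sum_{j,k,l}\Big(\sum_iv_iD_{ijkl}\Big)^2,\qquad
 \sum_\nu d_\nu^2|A_\nu v|^2=N\sum_{i,j,k}\Big(\sum_lD_{ijkl}v_l\Big)^2 .
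\end{equation}
For $S$ we have $S_{ijkl}=\E H_{ij}H'_{kl}$. If $\zeta$ is a real random variable
and $Z=\E\zeta H'$, then
$\tr Z^2=\E\zeta\tr ZH'\leq(\E\zeta^2)^{1/2}(2\tr Z^2/N)^{1/2}$. That is,
\begin{equation}
\label{bessel}
 \sum_{k,l}(\E\zeta H'_{kl})^2\leq\frac2N\,\E\zeta^2 ,
\end{equation}
and the same holds for $H$. Taking $\zeta=(Hv)_j$ and $\zeta=(H'v)_k$, we see
that for $D=S$ both sums in (\ref{partial}) are at most
$2\E|Hv|^2\leq4|v|^2$. Thus the eigenvalues $s_\nu$ and eigenvectors $A_\nu$ of
$S$ satisfy
\begin{equation}
\label{flat}
 \sum_\nu s_\nu^2A_\nu A_\nu^T\leq4I,\qquad
 \sum_\nu s_\nu^2A_\nu^TA_\nu\leq4I,\qquad \|S\|_\HS^2\leq4 .
\end{equation}
Taking $\zeta=(H'-H)_{kl}$ gives in the same way
\begin{equation}
\label{SS0}
 \|S-S_0\|_\HS^2\leq2\,\E\|H-H'\|^2 .
\end{equation}

Next, with $\delta=N^{-1/3}\t_N(H,H')$ and $O$ ranging over deterministic
orthogonal matrices,
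\begin{equation}
\label{align}
 2\delta\leq\min_O\E\|H-OH'O^T\|^2\leq30\delta .
\end{equation}
The left inequality follows by putting $A=O$ in (\ref{tau}). For the right one
let $X$ attain the minimum in (\ref{tau}). By the singular value decomposition
we may conjugate $H$ and $H'$ so that $X$ is diagonal with entries $x_i\geq0$.
The entry $x_jH_{ij}-x_iH'_{ij}$ of $HX-XH'$ has variance at least
$(x_i-x_j)^2/N$. Since $0\leq\la X\ra\leq1$,
\[
 2\delta\geq N^{-2}\sum_{i,j}(x_i-x_j)^2=2-2\la X\ra^2\geq\|X-I\|^2 .
\]
Now $H-H'=H(I-X)+(HX-XH')+(X-I)H'$ gives
$\E\|H-H'\|^2\leq2\delta(1+2\sqrt2)^2\leq30\delta$.

By (\ref{align}) and the triangle inequality, $\t_{ab}<\infty$ is an equivalence
relation. Conjugating each matrix once, we can and do assume that within each
class
\begin{equation}
\label{close}
 \E\|H_a-H_b\|^2\leq CN^{-1/3},\qquad \|S_{ab}-S_0\|_\HS\leq CN^{-1/6},
\end{equation}
where $S_{ab}$ is the map of the pair $H_a,H_b$ and we used (\ref{SS0}). For
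large $N$, all eigenvalues of $S_{ab}$ other than the largest then lie in
$[-\frac12,\frac12]$. So for $s>0$ and $p=\lfloor sN^{1/3}\rfloor$ the trace of
$S_{ab}^p$ tends to $e^{-s\t_{ab}}$. This trace equals
$\E\tr(H_a^{(1)}\cdots H_a^{(p)})\tr(H_b^{(1)}\cdots H_b^{(p)})$, where the
superscripts label independent copies of the family. Hence $(e^{-s\t_{ab}})$ is
positive semidefinite for all $s>0$. By Schoenberg's theorem \cite{Sch1938} this
property is equivalent to (\ref{euclid}).

We turn to resolvents. Put $\eta_0=N^{-2/3}$, take $\eta_0\leq\eta\leq1$, and let
$G=(H-z)^{-1}$ and $g=\la G\ra$ with $z=2\pm i\eta$. We write $\zeta=O_p(b)$ if
$(\E|\zeta|^p)^{1/p}\leq C_pb$ for every $p<\infty$, with $C_p$ depending on $p$
only. Then
\begin{equation}
\label{local}
 g+1=O_p(\eta^{1/2}).
\end{equation}
This is known, and we include a short version of the loop equation argument of
\cite{BMP2022}. Take $z=2+i\eta$ and set $\chi=|g+1|/\sqrt\eta$ and
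$J=(1+zg+g^2)/\eta=(g+1)^2/\eta+ig$. Let $\partial$ be the derivative in the
direction of an independent copy $\tilde H$. As $1+zg=\la HG\ra$, Gaussian
integration by parts with $F=J^{p-1}\bar J^p$ gives
\[
 \eta\,\E JF=-N^{-1}\E\la G^2\ra F+\E\la\tilde HG\ra\partial F,\qquad
 \eta\,\partial J=-(2g+z)\la\tilde HG^2\ra .
\]
We have $|\la G^2\ra|\leq\im g/\eta$. The averages over $\tilde H$ of
$\la\tilde HG\ra\la\tilde HG^2\ra$ and $\la\tilde HG\ra\la\tilde H\bar G^2\ra$
have modulus at most $2\im g/(N\eta)^2$. Using $\im g\leq\chi\sqrt\eta$,
$|2g+z|\leq(2\chi+1)\sqrt\eta$ and $N\eta^{3/2}\geq1$, we get
\[
 \E|J|^{2p}\leq C_p\,\E\big[\chi|J|^{2p-1}+\chi(1+\chi)|J|^{2p-2}\big].
\]
Also $\chi^2\leq|J|+1+\chi$, so $\chi^2\leq2|J|+3$. Therefore
$\E|J|^{2p}\leq C_p\E(1+|J|)^{2p-1/2}$. This bounds all moments of $J$ and of
$\chi$, and (\ref{local}) follows.

In particular $\|G\|^2=|\im g|/\eta=O_p(\eta^{-1/2})$. For deterministic $A$ and a
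function $f$ we have $\|f(H)A\|^2=N^{-1}\sum_i|f(\lambda_i)|^2|A^Tu_i|^2$. Here
$|A^Tu_i|^2=O_p(\|A\|^2)$, because the coordinates of $u_i$ in any fixed
orthonormal basis are $O_p(N^{-1/2})$. Minkowski's inequality, applied
conditionally on the eigenvalues, shows that
\begin{equation}
\label{GA}
 \|f(H)A\|,\ \|Af(H)\|=O_p(\eta^{-1/4}\|A\|)
 \qquad\text{if }\ |f(\lambda)|\leq\frac{2}{|\lambda-2-i\eta|}.
\end{equation}

Now we come to the first of the two estimates. Let $H,H'$ be a Gaussian family.
Denote the eigenvectors and scaled eigenvalues of $H'$ by $w_j$ and $\xi_j'$, and
put $\omega_{ij}=(1+\xi_i^2)^{-1}(1+\xi_j'^2)^{-1}$.
{\it Let $N^{-1/3}\leq\gamma\leq1$, and let $V$ be the real span of the
eigenvectors of $S$ with eigenvalue at most $1-\gamma$. There is an absolute
constant $C$ such that}
\begin{equation}
\label{overlap}
 \E\sum_{i,j}\omega_{ij}\,(u_i^TBw_j)^2\leq C\,(N^{1/3}\gamma)^{-19/18}\|B\|^2
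 \qquad(B\in V).
\end{equation}
What matters later is that $19/18>1$ and that no logarithm of $N$ is lost.
The idea of bounding overlaps by an equation for two resolvents, with a gain for
traceless terms, comes from \cite{CES2021}; see also \cite{BCEHK2025}. Here
(\ref{flat}) takes the place of any assumption on the coupling.

Put $T=N^{1/3}\gamma\geq1$. Let $G'=(H'-z')^{-1}$ and $g'=\la G'\ra$ with
$z'=2\pm i\eta$, the signs in $z$ and $z'$ being chosen independently. Define
\[
 Y(\eta)=\sup_{B\in V,\,\|B\|=1}\E\la B,(\im G)B(\im G')\ra
 \qquad(z=z'=2+i\eta).
\]
At $\eta=\eta_0$ this expectation is $N^{1/3}$ times the left side of
(\ref{overlap}). So we have to show that
$Y(\eta_0)\leq C\gamma^{-1}T^{-1/18}$.

Fix $B\in V$ with $\|B\|=1$ and let $A\in V$ solve $A-S[A]=B$. Both $A$ and $S[A]$
belong to $V$ and have norm at most $2/\gamma$. The matrix $W=GBG'$ satisfies
$HW=BG'+zW$, while integration by parts gives
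$\E HW=-\E(g+G/N)W-\E S[W]G'$. We pair these relations with $A$, and use
$\la A,S[W]G'\ra=\la S[AG'],W\ra$ and $\E G'=(\E g')I$. The result is
\begin{align}
\label{two}
 \E\la B,W\ra
 ={}&-\la A,B\ra\E g'-\E(z+g-1)\la A,W\ra-\E(g'+1)\la S[A],W\ra\notag\\
 &-\E\big\la N^{-1}GA+S[A(G'-g')],\,W\big\ra .
\end{align}

Consider the last term. The law of $G'-g'$ is invariant under orthogonal
conjugation. The real traceless symmetric matrices form an irreducible
representation of $O(N)$, of dimension at least $N^2/2$. Schur's lemma, applied
to the real and imaginary parts, thus gives
$\E|\la Z(G'-g')\ra|^2\leq2N^{-2}\|Z\|^2\,\E\|G'\|^2$ for deterministic real $Z$.
Together with (\ref{flat}) this yields
\[
 \E\|S[A(G'-g')]\|^2=\sum_\nu s_\nu^2\,\E|\la A_\nu^TA(G'-g')\ra|^2
 \leq CN^{-2}\eta^{-1/2}\|A\|^2 .
\]
The same bound holds for $\E\|N^{-1}GA\|^2$ by (\ref{GA}). Moreover
$\E\|W\|^2\leq\eta^{-2}Y(\eta)$. Hence the last term of (\ref{two}) has modulus at
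most
\begin{equation}
\label{last}
 C\gamma^{-1}N^{-1}\eta^{-5/4}Y(\eta)^{1/2}\leq C\gamma^{-1}N^{-1/6}Y(\eta)^{1/2}.
\end{equation}
For deterministic $Z$, (\ref{GA}) gives
\begin{equation}
\label{crude}
 \la Z,W\ra=\la GZ,BG'\ra=O_p(\eta^{-1/2}\|Z\|).
\end{equation}
By (\ref{local}), the other three terms of (\ref{two}) are therefore bounded by
$C/\gamma$. The matrix $(\im G)B(\im G')$ is a combination of the four matrices
$W$ with coefficients $\pm\frac14$. So
$Y\leq C/\gamma+C\gamma^{-1}N^{-1/6}Y^{1/2}$, and since $T\geq1$ we obtain
\begin{equation}
\label{Y1}
 Y(\eta)\leq C/\gamma\qquad(\eta_0\leq\eta\leq1).
\end{equation}

We use (\ref{Y1}) to improve (\ref{crude}) when $\eta=\eta_0$ and $Z\in V$,
$\|Z\|=1$. Put $\eta_1=T^{4/9}\eta_0\leq1$, and let $\Pi,\Pi'$ be the spectral
projections of $H,H'$ on $[2-\eta_1,2+\eta_1]$. Since
$\Pi\leq2\eta_1\im(H-2-i\eta_1)^{-1}$, and likewise for $\Pi'$, both
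$\E\|\Pi Z\Pi'\|^2$ and $\E\|\Pi B\Pi'\|^2$ are at most $4\eta_1^2Y(\eta_1)$. We
have
\[
 |\la Z,W\ra|\leq\eta_0^{-2}\|\Pi Z\Pi'\|\,\|\Pi B\Pi'\|
 +\|(I-\Pi)GZ\|\,\|BG'\|+\|GZ\|\,\|BG'(I-\Pi')\| .
\]
To the factors containing $I-\Pi$ or $I-\Pi'$ we can apply (\ref{GA}) with
$\eta_1$. Thus
\[
 \E|\la Z,W\ra|\leq C(\eta_1/\eta_0)^2\gamma^{-1}+C(\eta_0\eta_1)^{-1/4}
 \leq CN^{1/3}T^{-1/9}.
\]
Interpolation with the $L^2$ bound in (\ref{crude}) shows that the $L^{4/3}$ norm
of $\la Z,W\ra$ is at most $CN^{1/3}T^{-1/18}$. By H\"older's inequality and
(\ref{local}), the second and third terms of (\ref{two}) are now bounded by
$C\gamma^{-1}T^{-1/18}$. The first term does not depend on $z$, so it cancels when
we form $\im G$. The last is at most $C\gamma^{-1}T^{-1/2}$ by (\ref{last}) and
(\ref{Y1}). This proves (\ref{overlap}).

The second estimate concerns a map $D=\alpha S+\beta S_0$, where
$|\alpha|,|\beta|\leq2$ and $S$ comes from any Gaussian family of two matrices.
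With $d_\nu,A_\nu$ now the eigenvalues and eigenvectors of $D$, set
\begin{equation}
 q_D(u,w)=N\sum_{i,j,k,l}D_{ijkl}u_iu_jw_kw_l=\sum_\nu d_\nu(u^TA_\nu w)^2 .
\end{equation}
In this formula and the next two paragraphs, subscripts on $u,w$ denote
coordinates. For instance $q_{S_0}(u,w)=2(u^Tw)^2$. Let $L$ be the spectral part
of $D$ with $|d_\nu|>\theta$.
{\it Suppose that $N^{-1/2}\leq\theta\leq1$, that $u$ is uniform on the sphere up
to sign, and that $w$ is a random unit vector depending on $u$ in any way. Then
for every $\epsilon>0$}
\begin{equation}
\label{lowrank}
 \E\,|q_D(u,w)-2q_L(u,w)|\leq C_\epsilon\,\theta^{1-\epsilon}.
\end{equation}

To see this, note that the right sides of (\ref{partial}) are squares of
seminorms of $D$. So (\ref{flat}) holds for $D$ with a larger constant, and
\begin{equation}
\label{flatL}
 \frac1N\sum_{|d_\nu|>\theta}|d_\nu|\,(A_\nu A_\nu^T+A_\nu^TA_\nu)
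 \leq\frac{C}{N\theta}I\leq C\theta I .
\end{equation}
Define $\hat L_{ijkl}=L_{jikl}$ and $R=D-L-\hat L$. Then $q_R=q_D-2q_L$, and
$R_{ijkl}$ is symmetric in $i,j$ and in $k,l$. The map $\hat L$ is self-adjoint,
with
\[
 \la Z,\hat L[Z]\ra=\frac1N\sum_{|d_\nu|>\theta}d_\nu\la(Z^TA_\nu)^2\ra,\qquad
 |\la(Z^TA_\nu)^2\ra|\leq\la Z^TA_\nu A_\nu^TZ\ra .
\]
Hence $\|R\|_\op\leq C\theta$ by (\ref{flatL}). Let $R_{ij}$ be the matrix
$(R_{ijkl})_{k,l}$. We also have $\|\sum_iR_{ii}\|_\op\leq C\theta$. Indeed the
contribution of $D$ is at most $CN^{-1/2}$, by (\ref{bessel}) with $\zeta=\tr H$.
Each of $L$ and $\hat L$ contributes
$N^{-1}\sum_{|d_\nu|>\theta}d_\nu A_\nu^TA_\nu$, to which (\ref{flatL}) applies.

Let $\zeta,\zeta'$ be independent standard Gaussian vectors in $\R^N$. The length
of $\zeta$ is independent of its direction, and $\zeta_i\zeta_j-\delta_{ij}$ is
the average over $\zeta'$ of $(\zeta+\zeta')_i(\zeta-\zeta')_j$. Therefore
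\[
 \E|q_R(u,w)|\leq\E\Big\|\sum_{i,j}\zeta_i\zeta_jR_{ij}\Big\|_\op
 \leq C\theta+2\,\E\Big\|\sum_{i,j}\zeta_i\zeta_j'R_{ij}\Big\|_\op .
\]
The noncommutative Khintchine inequality \cite{LP1986,Pi2003} states that, for
the Schatten norm with $2\leq p<\infty$ and deterministic rectangular matrices
$Z_i$,
\[
 \E\Big\|\sum_i\zeta_iZ_i\Big\|_p^p
 \leq C_p\Big(\|(Z_1,\cdots,Z_N)\|_p^p+\|(Z_1^T,\cdots,Z_N^T)\|_p^p\Big).
\]
We apply it to $\zeta$ and then to $\zeta'$, as in \cite{HP1993}. This leaves the
Schatten norms of the array $R_{ijkl}$ arranged as a matrix in the four ways
$(jk|il)$, $(ik|jl)$, $(ijk|l)$ and $(k|ijl)$. The first two have operator norm
$\|R\|_\op\leq C\theta$. The third has operator norm at most $CN^{-1/2}$, by
(\ref{partial}) for $D$ and $L$, and because $\hat L$ differs from $L$ only by
exchanging $i$ and $j$. The fourth is the transpose of the third. All four have
Hilbert-Schmidt norm at most $3\|D\|_\HS\leq C$. Their Schatten norms are thus at
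most $C\theta^{1-2/p}$, which proves (\ref{lowrank}).

We are ready to prove (\ref{main}). By tightness it is enough to take a product
$\prod_af_a(H_a)$, where $f_a=\vp_a(\xi_1,\cdots,\xi_n)$ and $\vp_a$ is smooth with
compact support. Constants may depend on $m$, $n$, the $\vp_a$ and the finite
$\t_{ab}$. The function $f_a$ is Lipschitz, with gradient
$N^{2/3}\sum_i\partial_i\vp_a\,u_iu_i^T$ almost everywhere. Along a smooth path of
Gaussian families with maps $S_{ab}(t)$, the Gaussian interpolation formula reads
\begin{equation}
\label{interp}
 \frac{d}{dt}\E\prod_af_a
 =N^{1/3}\sum_{a<b}\sum_{i,j\leq n}
 \E\Big[\partial_i\vp_a\,\partial_j\vp_b\;
 q_{\dot S_{ab}}\big(u_i(H_a),u_j(H_b)\big)\prod_{c\neq a,b}\vp_c\Big].
\end{equation}
No second derivative of a single $f_a$ appears, since the marginals are fixed.
The integrated form of (\ref{interp}) holds for all Lipschitz $\vp_a$ used below,
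by mollification, because each $H_a$ has a density. For compactly supported
$\vp_a$, each expectation on the right is bounded by
$C\,\E\,\omega_{ij}|q_{\dot S_{ab}}(u_i,w_j)|$, where $H=H_a$ and $H'=H_b$.

Suppose first that there is only one class. To make room for a path with constant
$s_{\max}$, we add a little independent noise to each matrix. Fix numbers
$\sigma_a\geq\sigma_0$, with $\sigma_0$ chosen below, and put
$r_a=\exp(-\sigma_aN^{-1/3})$. For $0\leq t\leq1$ let
\[
 M_{ab}(t)=(1-t)S_{ab}+tS_0 .
\]
These are the maps of the family $\sqrt{1-t}\,H_a+\sqrt t\,\tilde H$, with one
independent GOE matrix $\tilde H$. By (\ref{close}), for large $N$ the largest
eigenvalue $s_{ab}(t)$ of $M_{ab}(t)$ is simple and smooth in $t$, with
$|\dot s_{ab}|\leq CN^{-1/6}$, and the others lie in $[-\frac12,\frac12]$.
Testing on $I$ gives $1-CN^{-1/3}\leq s_{ab}(t)\leq1+1/N$. Hence
$|s_{ab}(0)/s_{ab}(t)-1|\leq C_1N^{-1/3}$, and we take $\sigma_0=mC_1$. Define
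\begin{equation}
\label{path}
 \kappa_{aa}=1,\qquad
 \kappa_{ab}(t)=r_ar_b\frac{s_{ab}(0)}{s_{ab}(t)}\quad(a\neq b),\qquad
 S_{ab}(t)=\kappa_{ab}(t)M_{ab}(t).
\end{equation}
For large $N$ we have $1-r_a^2\geq\sigma_0N^{-1/3}$, so the matrix
$(\kappa_{ab}-r_ar_b)$ is diagonally dominant and $\kappa$ is a correlation
matrix. By the Schur product theorem the $S_{ab}(t)$ are the maps of a Gaussian
family. Their largest eigenvalues do not depend on $t$.

Fix $a<b$ and $t$. Let $X$ be the top unit eigenvector of $S_{ab}(t)$, and let
$D=\dot S_{ab}(t)$. For large $N$ this map has the form required in
(\ref{lowrank}), and
\[
 \la X,D[X]\ra=0,\qquad\|D\|_\HS\leq CN^{-1/6},\qquad\|X\|_\op\leq4 .
\]
The first relation expresses that the top eigenvalue is constant, and the third
follows from (\ref{flat}). Write $u,w,\omega$ for $u_i,w_j,\omega_{ij}$, and let
$\perp$ denote the projection orthogonal to $X$. Then
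\[
 q_L(u,w)=\la X,L[X]\ra(u^TXw)^2+2(u^TXw)(u^TL[X]^\perp w)
 +\sum_{|d_\nu|>\theta}d_\nu(u^TA_\nu^\perp w)^2 .
\]
Here $|\la X,L[X]\ra|=|\la X,(L-D)[X]\ra|\leq\theta$. We also have
$\|L[X]\|\leq\|D\|_\HS$ and
$\sum_{|d_\nu|>\theta}|d_\nu|\leq\|D\|_\HS^2/\theta$. To matrices orthogonal to $X$
we apply (\ref{overlap}) with $\gamma=\frac12$. Together with (\ref{lowrank}) this
gives
\[
 \E\,\omega|q_D(u,w)|\leq C_\epsilon\theta^{1-\epsilon}
 +CN^{-1/6}N^{-19/108}+C\theta^{-1}N^{-1/3}N^{-19/54}.
\]
With $\theta=N^{-37/108}$ and $\epsilon=1/74$ the right side is at most
$CN^{-1/3-1/216}$. So (\ref{interp}) is $O(N^{-1/216})$ along the whole path.

At $t=1$ the family is scalar, with correlations
$r_ar_b\exp(-\t_{ab}N^{-1/3})+o(N^{-1/3})$ for $a\neq b$. Since
$|q_{S_0}|\leq2$, a linear interpolation removes the $o(N^{-1/3})$ at a cost
$o(1)$. Let $P_\sigma f(H)$ be the average of $f(rH+\sqrt{1-r^2}\,\tilde H)$ over
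an independent GOE matrix $\tilde H$, where $r=\exp(-\sigma N^{-1/3})$. We have
shown that
\begin{equation}
\label{noisy}
 \E\prod_a(P_{\sigma_a}f_a)(H_a)-\E\prod_a(P_{\sigma_a}f_a)(H_a^\circ)
 \longrightarrow0
\end{equation}
for all fixed $\sigma_1,\cdots,\sigma_m\geq\sigma_0$.

The noise is removed by the spectral theorem. The Ornstein-Uhlenbeck semigroup
$P_\sigma=e^{-\sigma\mathcal L}$ is self-adjoint on $L^2$ of the GOE, and its
Dirichlet form at $f_a$ equals
$2N^{-4/3}\E\tr(\nabla f_a)^2=2\E|\nabla\vp_a|^2\leq C$. Hence for every
$\Lambda>0$ and integer $p\geq1$
\[
 \E\big((1-P_{\sigma_0})^pf_a\big)^2\leq C(1-e^{-\sigma_0\Lambda})^{2p}+C/\Lambda .
\]
The left side thus tends to $0$ as $p\to\infty$, uniformly in $N$. On the other
hand $f_a-(1-P_{\sigma_0})^pf_a$ is a linear combination of
$P_{\sigma_0}f_a,\cdots,P_{p\sigma_0}f_a$ with coefficients independent of $N$. As
the other factors in (\ref{noisy}) are bounded, (\ref{noisy}) remains true with
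$\sigma_1=0$. Repeating this for $a=2,\cdots,m$ proves (\ref{main}) for one class.

It remains to show that a class $\mathcal C$ becomes independent of the other
indices; induction on the number of classes then gives (\ref{main}). Replace
$H_a$ by $tH_a+\sqrt{1-t^2}\,\tilde H_a$ for $a\in\mathcal C$, where
$(\tilde H_a)$ is an independent copy of the family. Call the resulting
expectation of the product $\Psi(t)$. We need $\Psi(1)-\Psi(0)\to0$.
Only the pairs with exactly one index in $\mathcal C$ contribute to
(\ref{interp}). They have the maps $tS_{ab}$, so $D=S_{ab}$. Since
$\t_{ab}=\infty$, (\ref{overlap}) applies to all real matrices $B$, with some
$T=N^{1/3}\gamma\to\infty$ independent of $t$. By (\ref{lowrank}) and
(\ref{flat}),
\[
 N^{-1/3}|\Psi'(t)|\leq C\theta^{1/2}+C\theta^{-1}T^{-19/18}
\]
for every fixed $\theta\in(0,1]$ and large $N$. It follows that
$\Psi(1)-\Psi(r)\to0$ for $r=\exp(-\sigma N^{-1/3})$ and every fixed $\sigma>0$.

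Let $F=\prod_{a\in\mathcal C}f_a(rH_a+\sqrt{1-r^2}\,\tilde H_a)$, and let $F'$ be
the same product formed with another independent copy in place of
$(\tilde H_a)$. The variance of the conditional expectation of $F$ given
$H_1,\cdots,H_m$ is $\Cov(F,F')$. Hence
$|\Psi(r)-\Psi(0)|^2\leq C\Cov(F,F')$. The matrices in $F$ and $F'$ together form
a single class, with parameters $\t_{ab}$ within each group and $\t_{ab}+2\sigma$
between the groups. By the case already proved we may replace them, up to $o(1)$,
by the scalar family with correlations $\rho_{ab}$ within the groups and
$r^2\rho_{ab}$ between them. Now let the latter be $t\rho_{ab}$ with
$0\leq t\leq r^2$. Applying (\ref{interp}), and (\ref{overlap}) with $B=I$ and
$\gamma=(1-t)/2$, we get for $\sigma\geq2$
\[
 \Cov(F,F')\leq o(1)+CN^{1/3}\int_0^{r^2}\big(N^{1/3}(1-t)\big)^{-19/18}dt
 \leq o(1)+C\sigma^{-1/18}.
\]
Letting $N\to\infty$ and then $\sigma\to\infty$ completes the proof of
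(\ref{main}).

We next turn (\ref{main}) into inequalities that can be tested on a given
process. These are our second main result.
{\it There are absolute constants $c,C>0$ with the following property. Let
$(\Xi,\Xi')$ be a limit in law of $(\xi_1(H),\xi_1(H'))$ along a sequence of
Gaussian families with $N\to\infty$ and $\t_N(H,H')\to\t\in[0,\infty]$. Then
\begin{equation}
\label{cov}
 \frac{c}{(1+\t)^2}\leq\Cov(\Xi,\Xi')\leq\frac{C}{(1+\t)^2},
\end{equation}
and for every real $s$}
\begin{equation}
\label{tail}
 \Cov\big((\Xi-s)_+,(\Xi'-s)_+\big)\geq c\,(1-F_1(s))^4\,\Cov(\Xi,\Xi').
\end{equation}
As $\t$ does not appear in (\ref{tail}), that inequality holds for every limit of
Gaussian pairs.

By (\ref{main}) and the bound on $\E\xi_1^4$, it suffices to treat the scalar pair
$H'=\rho H+\sqrt{1-\rho^2}\,\tilde H$. The case $\t=\infty$ is that of
independence. For $-\infty\leq s<\infty$ put
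\[
 Q_s(\rho)=\E\big[1_{\xi_1>s}1_{\xi_1'>s}(u_1^Tw_1)^2\big].
\]
Formula (\ref{interp}) gives the relation between covariance and overlap that is
familiar from \cite{Ch2014},
\begin{equation}
\label{covQ}
 \Cov\big((\xi_1-s)_+,(\xi_1'-s)_+\big)=2N^{1/3}\int_0^\rho Q_s(r)\,dr .
\end{equation}
For $s=-\infty$ the left side is to be read as $\Cov(\xi_1,\xi_1')$. Clearly
$0\leq Q_s\leq1$. So (\ref{cov}) and (\ref{tail}) follow by integration once we
know that
\begin{equation}
\label{Q}
 \frac{c\,\P(\xi_1>s)^4}{N(1-r)^3}\leq Q_s(r)\leq\frac{C}{N(1-r)^3}
 \qquad(0\leq r\leq1-2N^{-1/3}).
\end{equation}

To prove (\ref{Q}), let $\gamma=1-\rho\in[N^{-1/3},1]$ and $G'=(H'-z)^{-1}$, with
$z=2+i\eta$ and $\eta_0\leq\eta\leq\gamma^2$. We work in the eigenbasis of $H$, in
which $\tilde H$ is still a GOE matrix independent of $H$. Let
$v=(\tilde H_{j1})_{j\geq2}$, and let $\hat G$ be the resolvent of $H'$ with the
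first row and column deleted. The Schur complement formula gives
$u_1^TG'u_1=-1/\Delta$, where
\begin{align*}
 \Delta&=z-\rho\lambda_1-\sqrt{1-\rho^2}\,\tilde H_{11}+(1-\rho^2)v^T\hat Gv\\
 &=\gamma^2+i\eta-\rho(\lambda_1-2)-\sqrt{1-\rho^2}\,\tilde H_{11}
 +(1-\rho^2)(v^T\hat Gv+1).
\end{align*}
By interlacing $|\tr\hat G-\tr G'|\leq\pi/\eta$, so (\ref{local}) gives
$N^{-1}\tr\hat G+1=O_p(\eta^{1/2})$. The Gaussian vector $v$ is independent of
$\hat G$, and $\tr\hat G^*\hat G=\im\tr\hat G/\eta$. Hence
$v^T\hat Gv-N^{-1}\tr\hat G=O_p(N^{-1/2}\eta^{-1/4})$, which is
$O_p(\eta^{1/2})$. The terms $\eta$, $N^{-2/3}$ and $(\gamma/N)^{1/2}$ are all at
most $\gamma\eta^{1/2}$. We conclude that
\begin{equation}
\label{Delta}
 \big(\E|\Delta-\gamma^2|^4\big)^{1/4}\leq C\gamma\eta^{1/2},\qquad
 \im\Delta\geq\eta .
\end{equation}

For the upper bound take $\eta=\eta_0$. By Markov's inequality the event
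$|\Delta|<\gamma^2/2$ has probability at most
$C(\eta_0^{1/2}/\gamma)^3=C/(N\gamma^3)$. Outside this event
\[
 (u_1^Tw_1)^2\leq(1+\xi_1'^2)\,\eta_0\frac{\im\Delta}{|\Delta|^2}
 \leq4(1+\xi_1'^2)\,\eta_0\gamma^{-4}|\Delta-\gamma^2| .
\]
The expectation of the right side is at most $C/(N\gamma^3)$ as well.

For the lower bound take $\eta=\gamma^2$ and set
$U=\E[1_{\xi_1>s}u_1u_1^T\,|\,H']$. Two copies of $H$ that are conditionally
independent given $H'$ form a scalar pair with correlation $\rho^2$. Hence
$\E\tr U^2=Q_s(\rho^2)$. Two applications of the Cauchy-Schwarz inequality give
\[
 \frac{\gamma^2\,\P(\xi_1>s)^2}{\E|\Delta|^2}
 \leq\E\Big[1_{\xi_1>s}\frac{\im\Delta}{|\Delta|^2}\Big]
 =\E\tr(U\im G')\leq\big(Q_s(\rho^2)\,N\,\E\|G'\|^2\big)^{1/2}.
\]
Here $\E|\Delta|^2\leq C\gamma^4$ by (\ref{Delta}), and
$\E\|G'\|^2\leq C/\gamma$. Thus
$Q_s(\rho^2)\geq c\,\P(\xi_1>s)^4/(N\gamma^3)$. Since
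$\gamma\leq1-\rho^2\leq2\gamma$, this proves (\ref{Q}).

For processes we obtain a limit on the speed of decorrelation.
{\it For each $N$ let $H(x)$, $x\in\R$, be a Gaussian process with GOE marginals.
Suppose that along a subsequence $\xi_1(H(x))$ converges in finite-dimensional
distributions to a stationary process with covariance $\Gamma$. Then, with an
absolute constant $c>0$,}
\begin{equation}
\label{k4}
 \Gamma(kx)\geq c\,k^{-4}\,\Gamma(x)\geq0\qquad(x\in\R,\ k=1,2,\cdots).
\end{equation}
Indeed, pass to a further subsequence on which the parameters of
$H(0),H(x),\cdots,H(kx)$ converge. By (\ref{cov}) we have $\Gamma\geq0$. If
$\Gamma(x)>0$, then (\ref{cov}) also gives $1+\t\leq(C/\Gamma(x))^{1/2}$ for each
pair of neighbors. By (\ref{euclid}) the triangle inequality holds for
$\sqrt\t$, so the two end points have $1+\t\leq k^2(C/\Gamma(x))^{1/2}$. The lower
bound in (\ref{cov}) now gives (\ref{k4}).

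The exponent $4$ cannot be lowered. For $0<\alpha\leq2$ take the stationary
scalar process with correlation $\exp(-|x-y|^\alpha N^{-1/3})$. By (\ref{covQ})
the increments of $\xi_1$ have second moment at most $4|x-y|^\alpha$, so all
finite-dimensional distributions converge along a subsequence. By (\ref{cov}) the
limit has $\Gamma(x)$ of exact order $x^{-2\alpha}$ for large $x$, and $\alpha=2$
attains the exponent in (\ref{k4}). The case $\alpha=1$ is Dyson's model. Its
covariance is of order $x^{-2}$, a point which the simulations in \cite{BFP2008}
left undecided.

Finally we return to the flat surface. Comparing (\ref{k4}) with (\ref{BBF})
already shows that the process $2\A$ is not such a limit. In fact two points
suffice.
{\it There is $x_0$ such that, for every $x\geq x_0$, the law of
$(2\A(0),2\A(x))$ is not the limit of $(\xi_1(H),\xi_1(H'))$ along any sequence
of Gaussian families with $N\to\infty$.}
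By the convergence of types theorem, no other centering or positive scaling of
$\lambda_1$ can change this conclusion.

We show that (\ref{tail}) fails. By \cite{Sa2005,BFPS2007},
$\P(\A(0)\leq s_1,\A(x)\leq s_2)$ is the absolutely convergent Fredholm series
$\det(1-K)$ on $L^2(s_1,\infty)\oplus L^2(s_2,\infty)$, with blocks
\[
 K_{11}=K_{22}=B_0,\qquad K_{12}=B_x-e^{x\partial^2},\qquad K_{21}=B_{-x}.
\]
Here $e^{x\partial^2}$ is the heat semigroup and
\[
 B_x(y,y')=\Ai(y+y'+x^2)\,e^{x(y+y')+2x^3/3}.
\]
Let $x$ be large and $s_1,s_2\geq x$. We cut off both half-lines at a finite
point, so that all blocks are of trace class. The bounds below are uniform in the
cutoff, which is then sent to infinity. The decay of $\Ai$ gives
$\|K_{11}\|_\op,\|K_{22}\|_\op\leq\frac12$. On $L^2(\R)$ the operator $B_0$ is
unitary and $B_x=e^{x\partial^2}B_0$, so $\|K_{12}\|_\op\leq2$. The contour
integral for $\Ai$ on the line $\zeta=x+it$ expresses $K_{21}$ as a superposition
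of kernels of rank one,
\[
 B_{-x}(y,y')=\frac1{2\pi}\int_\R
 e^{\zeta^3/3-x^2\zeta-2x^3/3}\,e^{-(\zeta+x)y}e^{-(\zeta+x)y'}\,dt .
\]
The first exponential has modulus $e^{-4x^3/3-xt^2}$. So the trace norm of
$K_{21}$ is at most $e^{-4x^3/3-2x(s_1+s_2)}$. From the factorization
\[
 \det(1-K)=\det(1-K_{11})\det(1-K_{22})
 \det\big(1-(1-K_{22})^{-1}K_{21}(1-K_{11})^{-1}K_{12}\big)
\]
we obtain
\[
 \big|\P(\A(0)\leq s_1,\A(x)\leq s_2)-\P(\A(0)\leq s_1)\P(\A(x)\leq s_2)\big|
 \leq Ce^{-\frac43x^3-2x(s_1+s_2)}.
\]
Integration over $s_1,s_2\geq x$ yields
\begin{equation}
\label{A1tail}
 \Cov\big((2\A(0)-2x)_+,(2\A(x)-2x)_+\big)\leq Ce^{-\frac43x^3-4x^2}.
\end{equation}
If (\ref{tail}) held with $s=2x$, then by (\ref{BBF}) and the tail of $F_1$ the
left side would be at least $\exp(-\frac43x^3-Cx^{3/2})$. This contradicts
(\ref{A1tail}) for large $x$.

We remark that joint Gaussianity cannot simply be dropped. One may map $2\A(x)$
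by its quantiles to the law of $\xi_1$, and then draw $H(x)$ from the GOE
conditioned on this value of $\xi_1$. The result has GOE marginals and converges
to $2\A$ by construction. Two questions are not answered here. One is whether
the two-point law of $\A$ is excluded at every positive separation. The other is
whether, for general $(\t_{ab})$ with $m\geq3$, the second term of (\ref{main})
converges without passing to a subsequence.

In summary, the joint law of the largest eigenvalues of finitely many jointly
Gaussian GOE matrices is asymptotically determined by the top eigenvalues of the
maps $A\mapsto\E H_aAH_b$. Each pair behaves like Dyson's Brownian motion at some
time separation, possibly infinite. This forces the lower bounds (\ref{tail}) and
(\ref{k4}), and the Airy$_1$ process violates both. Within jointly Gaussian
models, the description of the flat KPZ surface by the largest GOE eigenvalue is
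exact at one point and fails at two distant points.

\end{document}
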